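\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfQ}{\mathbf{Q}}

\title{A Short Convergence Proof For ADMM In\\
Susceptibility Artifact Correction Of EPI-MRI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Macdonald and Ruthotto on the
convergence of the Alternating Direction Method of Multipliers (ADMM) for a
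non-convex registration problem in Echo Planar Imaging (EPI). The established
proofs follow the augmented Lagrangian through the three steps of the method,
offset its increase in the multiplier step, and bound it from below. We use
instead the original objective function plus the quadratic penalty term. This
quantity contains no multiplier and is non-negative by definition. Its
decrease follows by comparing the solution of each subproblem with one test
point, which in both cases is the most recent estimate of the field
inhomogeneity. The proof covers all starting guesses and all augmentation
parameters of the original theorem, and it needs no Lipschitz constant for the
distance term.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Magnetic resonance images acquired by EPI are distorted by inhomogeneities of
the magnetic field. The reversed gradient method of Chang and
Fitzpatrick~\cite{CF} recovers the inhomogeneity by registering two oppositely
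distorted images. Macdonald and Ruthotto~\cite{MR} discretize this problem so
that only a convex quadratic term couples different image columns, and they
split off that term using ADMM. Their main theoretical
result~\cite[Sec.~4.3]{MR} states that, for an augmentation parameter above a
given threshold, the iterates have limit points and all of these are
stationary.

Results of this type are known for wide classes of non-convex problems. Hong,
Luo, and Razaviyayn~\cite{HLR}, Li and Pong~\cite{LP}, and Wang, Yin, and
Zeng~\cite{WYZ} prove them by showing that the augmented Lagrangian decreases.
The argument in~\cite{MR} is modeled on~\cite{WYZ}, and a recent compact proof
of the same kind is given in~\cite[Sec.~3.2]{MKLA}. Themelis and
Patrinos~\cite{TP} obtain tight thresholds from the Douglas--Rachford envelope,
whose values are again values of the augmented Lagrangian. These proofs share
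an obstacle: the multiplier step increases the augmented Lagrangian, and the
increase has to be offset by a quantitative decrease in a primal step.

In this paper, we avoid the obstacle by measuring progress differently. In the
second subproblem we compare the minimizer with the point that satisfies the
coupling constraint, rather than with the previous iterate. There the
multiplier term and the penalty term both vanish, and the comparison bounds the
primal residual directly. Adding the usual comparison for the first subproblem
shows that the objective function plus the penalty term decreases. We are not
aware of an earlier use of this argument. Our contribution is the proof only;
the convergence statement is known, and the ingredients taken from earlier work
are identified in Section~\ref{sub:comparison}.

Section~\ref{sec:math} recalls the correction problem.
Section~\ref{sec:optimization} states the algorithm, proves its convergence,
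and compares the proof with earlier ones. Section~\ref{sec:summary} gives a
summary.

\section{Mathematical Formulation}
\label{sec:math}
In this section, we recall the discrete problem of~\cite{MR} and list the
properties that the proof uses.

The unit cube is divided into $m^3$ voxels of width $h=1/m$ with centers
$\bfx$. The field inhomogeneity is a vector $\bfb\in\R^n$, $n=(m+1)m^2$, of
values on the voxel faces orthogonal to the phase encoding direction $v=e_1$.
For two continuously differentiable images $\CI_v$ and $\CI_{-v}$, the distance
term is
\[
 D(\bfb)=\frac{h^3}{2}\big\|\CI_v(\bfx+\bfA\bfb)\odot(\bfe+\bfD_1\bfb)
 -\CI_{-v}(\bfx-\bfA\bfb)\odot(\bfe-\bfD_1\bfb)\big\|^2 .
\]
Here $\bfA$ averages face values to displacements of the centers, $\bfD_i$
takes difference quotients of neighboring values in the $i$-th direction,
$\bfe$ has all entries equal to one, and $\odot$ is the entrywise product.
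Given $\alpha>0$ and a compact box $\Sigma\subset\R^n$ centered at the origin,
set
\begin{gather*}
 f(\bfb)=D(\bfb)+\frac{\alpha h^3}{2}\|\bfD_1\bfb\|^2,\qquad
 g(\bfz)=\frac{\alpha h^3}{2}\left(\|\bfD_2\bfz\|^2+\|\bfD_3\bfz\|^2\right),\\
 C=\{\,\bfb\in\Sigma : -1\le\bfD_1\bfb\le1\,\}.
\end{gather*}
The correction problem is to minimize $J=f+g$ over $C$. We use only two of its
properties.
\begin{description}
 \item[(A1)] The set $C$ is non-empty, compact, and convex, and $f$ is
 continuously differentiable.
 \item[(A2)] The function $g$ is convex, and $\nabla g$ is Lipschitz continuous
 on $\R^n$ with constant $L_g$.
\end{description}

\section{Numerical Optimization}
\label{sec:optimization}
We describe the iteration in Section~\ref{sub:admm} and give the whole
convergence proof in Section~\ref{sub:convergence}. The proof does not depend
on the discussion in Section~\ref{sub:comparison}.

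\subsection{ADMM}
\label{sub:admm}
Let $\rho>0$ be the augmentation parameter and abbreviate $\sigma=\rho h^3$.
Let $\iota_C$ be zero on $C$ and $\infty$ elsewhere. The augmented Lagrangian
for the splitting $\bfb=\bfz$ is
\[
 \CL_\rho(\bfb,\bfz,\bfy)=\iota_C(\bfb)+f(\bfb)+g(\bfz)
 +\bfy^\top(\bfb-\bfz)+\frac{\sigma}{2}\|\bfb-\bfz\|^2 .
\]
From an arbitrary starting guess, ADMM computes
\begin{align}
 \bfb^{k+1}&\in\operatorname*{argmin}_{\bfb\in\R^n}
   \CL_\rho(\bfb,\bfz^k,\bfy^k),\label{eq:b}\\
 \bfz^{k+1}&=\operatorname*{argmin}_{\bfz\in\R^n}
   \CL_\rho(\bfb^{k+1},\bfz,\bfy^k),\label{eq:z}\\
 \bfy^{k+1}&=\bfy^k+\sigma(\bfb^{k+1}-\bfz^{k+1}).\label{eq:y}
\end{align}
Both minima are attained, since \eqref{eq:b} minimizes a continuous function
over the compact set $C$ and \eqref{eq:z} minimizes a strongly convex function.
Any minimizer may be chosen in~\eqref{eq:b}.

A point $(\bfb^*,\bfz^*,\bfy^*)$ is \emph{stationary} if
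$\mathbf{0}\in\partial\CL_\rho(\bfb^*,\bfz^*,\bfy^*)$. Written out for the
variables $\bfy$, $\bfz$, and $\bfb$, this means
\begin{equation}\label{eq:stationary}
 \bfb^*=\bfz^*\in C,\qquad \bfy^*=\nabla g(\bfz^*),\qquad
 \big(\nabla f(\bfb^*)+\bfy^*\big)^\top(\bfw-\bfb^*)\ge0
 \quad\text{for all }\bfw\in C.
\end{equation}

\subsection{Convergence of ADMM}
\label{sub:convergence}
The theorem in~\cite[Sec.~4.3]{MR} assumes
$\rho>\frac{2}{h^3}\max\{L_f,L_g\}$, where $L_f$ is a Lipschitz constant of
$\nabla f$ on $C$. It is therefore contained in the following statement.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)}, {\rm(A2)}, and $\rho>\frac{2}{h^3}L_g$. Then every sequence
$\{\bfb^k,\bfz^k,\bfy^k\}$ satisfying \eqref{eq:b}--\eqref{eq:y} is bounded, so
it has a convergent subsequence, and all of its limit points are stationary
points of $\CL_\rho$.
\end{theorem}

The proof rests on one lemma, which concerns the quantities
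\[
 V_k=J(\bfb^k)+\frac{\sigma}{2}\|\bfb^k-\bfz^k\|^2
 \qquad\text{and}\qquad
 \delta_k=\|\bfb^{k+1}-\bfz^k\|.
\]
Each of the two subproblems bounds one of the two terms of $V_{k+1}$.

\begin{lemma}\label{lem:two}
For all $\rho>0$ and $k\ge1$,
\begin{align}
 J(\bfb^{k+1})&\le V_k-\frac{\sigma-L_g}{2}\,\delta_k^2,\label{eq:first}\\
 \frac{\sigma}{2}\|\bfb^{k+1}-\bfz^{k+1}\|^2
 &\le\frac{L_g}{2}\,\delta_k^2.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
The optimality condition of~\eqref{eq:z} is
$\nabla g(\bfz^{k+1})=\bfy^k+\sigma(\bfb^{k+1}-\bfz^{k+1})=\bfy^{k+1}$. Hence
\begin{equation}\label{eq:multiplier}
 \bfy^k=\nabla g(\bfz^k)\quad\text{and}\quad\bfb^k\in C
 \qquad\text{for all }k\ge1.
\end{equation}
So $R(\bfw)=g(\bfw)-g(\bfz^k)-(\bfy^k)^\top(\bfw-\bfz^k)$ is the first-order
Taylor remainder of $g$ at $\bfz^k$, and (A2) gives
$0\le R(\bfw)\le\frac{L_g}{2}\|\bfw-\bfz^k\|^2$. By the definition of $R$, for
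$\bfb\in C$ and $\bfz\in\R^n$,
\begin{equation}\label{eq:identity}
 \CL_\rho(\bfb,\bfz,\bfy^k)
 =J(\bfb)+\frac{\sigma}{2}\|\bfb-\bfz\|^2+R(\bfz)-R(\bfb).
\end{equation}
Comparing the minimizer in~\eqref{eq:b} with the test point $\bfb=\bfb^k$ gives
\begin{equation}\label{eq:compare}
 J(\bfb^{k+1})+\frac{\sigma}{2}\delta_k^2-R(\bfb^{k+1})\le V_k-R(\bfb^k).
\end{equation}
Comparing the minimizer in~\eqref{eq:z} with the test point $\bfz=\bfb^{k+1}$
gives
\[
 \frac{\sigma}{2}\|\bfb^{k+1}-\bfz^{k+1}\|^2+R(\bfz^{k+1})-R(\bfb^{k+1})\le0.
\]
Both claims now follow from $R\ge0$ and
$R(\bfb^{k+1})\le\frac{L_g}{2}\delta_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding \eqref{eq:first} and~\eqref{eq:second} yields
\begin{equation}\label{eq:descent}
 V_{k+1}\le V_k-\Big(\frac{\sigma}{2}-L_g\Big)\delta_k^2
 \qquad\text{for all }k\ge1.
\end{equation}
Since $\sigma>2L_g$ and $V_k\ge\min_C J$, it follows that $\delta_k\to0$. Then
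$\bfb^k-\bfz^k\to\mathbf{0}$ by~\eqref{eq:second}. Together
with~\eqref{eq:multiplier} and the compactness of $C$, this shows that
$\bfb^k$, $\bfz^k$, and $\bfy^k$ are bounded.

Let $(\bfb^k,\bfz^k,\bfy^k)\to(\bfb^*,\bfz^*,\bfy^*)$ along a subsequence. Then
$\bfb^*=\bfz^*\in C$ and $\bfy^*=\nabla g(\bfz^*)$. As $\delta_k\to0$, also
$\bfb^{k+1}\to\bfb^*$ along this subsequence. Because $C$ is convex, the
minimizer in~\eqref{eq:b} satisfies
\[
 \big(\nabla f(\bfb^{k+1})+\bfy^k+\sigma(\bfb^{k+1}-\bfz^k)\big)^\top
 (\bfw-\bfb^{k+1})\ge0\qquad\text{for all }\bfw\in C.
\]
In the limit this is the last condition in~\eqref{eq:stationary}.
\end{proof}

\subsection{Comparison}
\label{sub:comparison}

\paragraph{Steps That Are No Longer Needed}
When reduced to the present problem, the argument
of~\cite{HLR,LP,WYZ,MKLA} treats~\eqref{eq:b} and then makes three further
estimates before passing to the limit:
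\begin{enumerate}
 \item By strong convexity, step~\eqref{eq:z} lowers $\CL_\rho$ by at least
 $\frac{\sigma}{2}\|\bfz^{k+1}-\bfz^k\|^2$.
 \item Step~\eqref{eq:y} raises $\CL_\rho$ by
 $\frac{1}{\sigma}\|\bfy^{k+1}-\bfy^k\|^2$. This is absorbed by the first
 estimate, using $\|\bfy^{k+1}-\bfy^k\|\le L_g\|\bfz^{k+1}-\bfz^k\|$.
 \item The values of $\CL_\rho$ along the iterates are bounded below, although
 the multiplier term has no sign.
\end{enumerate}
The test point $\bfz=\bfb^{k+1}$ replaces the first two estimates, and the
third has no counterpart because $V_k\ge J(\bfb^k)$. The subgradient bound used
in~\cite{WYZ,MR} is not needed either. In contrast to~\cite{TP}, we use neither
the equivalence with Douglas--Rachford splitting nor any property of envelopes
or proximal mappings.

We note that the second estimate is missing from the preprint~\cite{MR}. The
last lemma in its Section~4.3 asserts that step~\eqref{eq:y} does not increase
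$\CL_\rho$, whereas the step adds exactly
$\sigma\|\bfb^{k+1}-\bfz^{k+1}\|^2$. This sign error can be repaired by the
second estimate, and it does not affect the validity of the theorem.

\paragraph{Ingredients Taken From Earlier Work}
The relation $\bfy^k=\nabla g(\bfz^k)$ is standard; see~\cite[Eq.~(2.17)]{HLR}
and~\cite[Lemma~3]{WYZ}. The case $\bfz=\bfz^k$ of~\eqref{eq:identity} underlies
the lower bounds in~\cite[Lemma~2.3]{HLR}, \cite[Prop.~3.3]{TP},
and~\cite{MR}. The plain comparison of $\bfb^{k+1}$ with $\bfb^k$, which makes
$L_f$ unnecessary, appears in~\cite[Eq.~(19)]{LP}. The passage to the limit is
the usual one. What we add is the comparison leading to~\eqref{eq:second} and
the resulting descent inequality~\eqref{eq:descent} for $V_k$.

\paragraph{Choice Of The Augmentation Parameter}
For the problem of Section~\ref{sec:math} we have
$g(\bfz)=\frac12\bfz^\top\bfQ\bfz$ with
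$\bfQ=\alpha h^3(\bfD_2^\top\bfD_2+\bfD_3^\top\bfD_3)$. Since
$\|\bfD_i\|\le2/h$, one may take $L_g=8\alpha h$. Thus Theorem~\ref{thm:main}
applies whenever $\rho>16\alpha/h^2$, whatever the images are.

Thresholds below that of~\cite{MR} are known, namely $\sigma>\sqrt2L_g$
\cite[Example~2]{LP} and $\sigma>L_g$ \cite[Thms.~4.1 and~5.6]{TP}. For our
quadratic $g$, the latter is recovered by solving~\eqref{eq:z} explicitly. Let
$\sigma>L_g$, so that $\bfM=\sigma\bfI-\bfQ$ is positive definite, and write
$\|\bfw\|_\bfM^2=\bfw^\top\bfM\bfw$. For $k\ge1$, inequality~\eqref{eq:compare}
reads
\[
 J(\bfb^{k+1})+\tfrac12\|\bfb^{k+1}-\bfz^k\|_\bfM^2
 \le J(\bfb^k)+\tfrac12\|\bfb^k-\bfz^k\|_\bfM^2=:W_k.
\]
By \eqref{eq:y} and~\eqref{eq:multiplier},
$(\sigma\bfI+\bfQ)(\bfb^{k+1}-\bfz^{k+1})=\bfQ(\bfb^{k+1}-\bfz^k)$. Each
eigenvalue $\lambda$ of $\bfQ$ satisfies
$0\le\lambda/(\sigma+\lambda)<\frac12$, and $\bfM$ is diagonal in an
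orthonormal eigenbasis of $\bfQ$. Therefore
\[
 \|\bfb^{k+1}-\bfz^{k+1}\|_\bfM\le\tfrac12\|\bfb^{k+1}-\bfz^k\|_\bfM
 \qquad\text{and}\qquad
 W_{k+1}\le W_k-\tfrac38\|\bfb^{k+1}-\bfz^k\|_\bfM^2 .
\]
With these in place of \eqref{eq:second} and~\eqref{eq:descent}, the proof of
Theorem~\ref{thm:main} applies unchanged.

\section{Summary And Conclusion}
\label{sec:summary}
We have proved the ADMM convergence theorem of~\cite{MR} by inserting one test
point into each subproblem and adding the two inequalities. The quantity that
decreases is the penalized objective function, so the effect of the multiplier
step on the augmented Lagrangian never has to be estimated. The argument uses
only (A1) and (A2), and hence applies equally to other continuously
differentiable distance terms and other convex regularizers with Lipschitz
continuous gradient.

\end{document}
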